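# A FREQUENCY-DOMAIN DERIVATION OF THE MEAN SQUARED ERROR OF SMOOTHED CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

## Summary

The pilot matrix in smoothed cross-validation is chosen from an asymptotic formula, due to Chacón and Duong, for the mean squared error of the selected bandwidth. We give a simpler derivation under their smoothness, moment and pilot conditions. One Taylor bound for the characteristic function of the kernel reduces the calculation to the mean and variance of a single statistic. The published formula needs two corrections, both shown to be necessary: an inverse Hessian factor, and a remainder that is negligible unless the two leading bias terms cancel. We prove the corrected formula for the global minimizer of the criterion. For general kernels the selector takes a default value on an event of exponentially small probability; for normal kernels no such convention is needed.

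*Key words:* characteristic function; kernel density estimation; pilot bandwidth; smoothed cross-validation; unconstrained bandwidth matrices.

## 1. Introduction

The quality of a multivariate kernel density estimate is largely determined by its bandwidth matrix. Smoothed cross-validation (SCV), introduced in one dimension by Hall, Marron & Park (1992), selects the bandwidth by minimizing an error estimate built from a pilot density estimate. The pilot has a bandwidth of its own, and one needs to know how this affects the selector.

Duong & Hazelton (2005b) studied this question for scalar pilots and Chacón & Duong (2011) for unconstrained ones; Chacón & Duong (2013) went on to density derivatives. The main result of the 2011 paper, its Theorem 2, expands the mean squared error of the selector. Its proof computes the moments of the gradient of the criterion, using vector Taylor expansions in two bandwidths together with symmetrizer and commutation matrices. The passage from the gradient to the minimizer is quoted from earlier work. We replace the computation by the factorization of a difference of two squares in the frequency domain, followed by one mean and one variance. We also prove the passage to the minimizer.

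The published statement is false as printed, so what we prove is a corrected form under the same hypotheses. The printed expression describes the gradient, and must be weighted by an inverse Hessian to describe the selector. Moreover, its relative error need not tend to zero when the leading bias terms cancel. The convergence rate deduced from it is unaffected.

Several ingredients are well established. The Fourier form of the error goes back to Watson & Leadbetter (1963), and Hjort & Ushakov (1999) combine it with global Taylor bounds for characteristic functions. Chiu (1996) showed that the main univariate selectors take similar forms in the frequency domain, and Wu & Tsai (2004) used that domain for multivariate selection. The closeness of SCV to plug-in rules is familiar in one dimension (Hall *et al.* 1992; Cao 1993). The moments of the multivariate plug-in statistic, which we derive again, are due to Chacón & Duong (2010). Linearization through the inverse Hessian appears in Duong & Hazelton (2005a). None of these results on bandwidth selection is assumed in our proofs.

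Section 2 writes the criteria in the frequency domain and Section 3 states the results. Section 4 shows that both corrections are needed and treats normal kernels. The proofs are in the Appendix.

## 2. Bandwidth selection criteria in the frequency domain

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$, and let $\mathcal F$ be the set of symmetric positive-definite $d\times d$ matrices. Write $K_H(x)=|H|^{-1/2}K(H^{-1/2}x)$ and $\bar L=L*L$. The final estimator has kernel $K$ and bandwidth $H$, and the pilot estimator is $\tilde f(x)=n^{-1}\sum_iL_G(x-X_i)$.

The vector of all partial derivatives of order $r$ is $\mathsf D^{\otimes r}$. We put $R(u)=\int u^2$, and $\mathbf R(u)=\int uu^\top$ for vector-valued $u$. The Euclidean (Frobenius) norm is $\|\cdot\|$, and the norm of $L^2(\mathbb R^d)$ is $\|\cdot\|_2$. We assume the following.

**(D)** The partial derivatives of $f$ of orders $0,\dots,6$ are bounded, continuous and square-integrable.

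**(K)** $K$ is a symmetric square-integrable density with covariance matrix $m_2(K)I_d$ and finite fourth moments.

**(L)** $L$ is a symmetric density with covariance matrix $m_2(L)I_d$. Its partial derivatives of orders $0,\dots,4$ are bounded, continuous and square-integrable.

For a density $u$ with characteristic function $\chi_u$, define the measure $d\nu_u=(2\pi)^{-d}|\chi_u(t)|^2dt$. Put
$$\nu=\nu_f,\qquad \tilde\nu=\nu_{\tilde f},\qquad q=1-\chi_K,\qquad m=m_2(K).$$
By Plancherel's theorem, $\int\|t\|^{2r}d\nu_u=\|\mathsf D^{\otimes r}u\|_2^2$, and the functionals $\psi_r=\int f\,\mathsf D^{\otimes r}f$ satisfy
$$\psi_4=\int t^{\otimes4}d\nu,\qquad \psi_6=-\int t^{\otimes6}d\nu .$$
The same theorem turns the criterion $\mathrm{SCV}(H)=n^{-1}R(K_H)+R(K_H*\tilde f-\tilde f)$ and the mean integrated squared error into
$$
\begin{aligned}
\mathrm{SCV}(H)&=n^{-1}|H|^{-1/2}R(K)+\int q(H^{1/2}t)^2d\tilde\nu,\\
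\mathrm{MISE}(H)&=n^{-1}|H|^{-1/2}R(K)+\int q(H^{1/2}t)^2d\nu-n^{-1}\int\chi_K(H^{1/2}t)^2d\nu .
\end{aligned}
$$
Deleting the last term of MISE gives the function that Chacón & Duong (2011) call MISE2.

Let $h=n^{-1/(d+4)}$. The asymptotic MISE at $H=h^2B$ is $h^4Q(B)$, where
$$Q(B)=R(K)|B|^{-1/2}+\tfrac14m^2\int(t^\top Bt)^2d\nu .$$
We differentiate within the space of symmetric matrices, identified by vec with a subspace of $\mathbb R^{d^2}$. The Hessian of $Q$ is the restriction to this invariant subspace of the positive-definite matrix
$$A(B)=\tfrac14R(K)|B|^{-1/2}\{\operatorname{vec}B^{-1}\operatorname{vec}^\top B^{-1}+2B^{-1}\otimes B^{-1}\}+\tfrac12m^2\mathbf R(\mathsf D^{\otimes2}f).$$
Thus $Q$ is strictly convex. It tends to infinity as $|B|\to0$ or $\|B\|\to\infty$, so it has a unique minimizer $C$. Put $H_{\rm AMISE}=h^2C$ and $A=A(C)$. The last condition is:

**(G)** $G=G_n\in\mathcal F$ is non-random, $G\to0$ and $G^{-1}H_{\rm AMISE}\to0$.

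These are the conditions of Chacón & Duong (2011), with their bandwidth sequence taken at $H_{\rm AMISE}$, where their formula is evaluated. Their condition (H) then holds automatically.

## 3. Mean squared error for smoothed cross-validation

For large $n$, MISE has a unique minimizer $H_{\rm MISE}$ (Lemma 3). The quantity of interest is
$$\mathrm{MSE}(G)=\mathbb E\|\hat H_{\rm SCV}-H_{\rm MISE}\|^2 .$$
For this to make sense, the selector must be defined on every sample. Fix any $\gamma\ge2$. We take $\hat H_{\rm SCV}$ to be a measurably chosen minimizer of SCV over all of $\mathcal F$ with norm at most $n^\gamma$, or $I_d$ if there is no such minimizer. By Lemmas 3 and 4, the default has probability exponentially small in a power of $n$. With normal kernels and large $n$ it never occurs (Section 4.3).

Following Chacón & Duong (2011), set
$$
\begin{aligned}
\omega_4&=n^{-1}|G|^{-1/2}(G^{-1/2})^{\otimes4}\mathsf D^{\otimes4}\bar L(0)+\tfrac12m_2(\bar L)(\operatorname{vec}^\top G\otimes I_{d^4})\psi_6,\\
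\Omega_4&=4n^{-1}\operatorname{var}\{\mathsf D^{\otimes4}f(X_1)\}+2n^{-2}R(f)|G|^{-1/2}(G^{-1/2})^{\otimes4}\mathbf R(\mathsf D^{\otimes4}\bar L)(G^{-1/2})^{\otimes4}.
\end{aligned}
$$
For a fixed symmetric positive-definite $d^2\times d^2$ matrix $W$, define
$$\mathrm{AMSE}(G;W)=\tfrac14m^4\operatorname{tr}\{(\Omega_4+\omega_4\omega_4^\top)(\operatorname{vec}H_{\rm AMISE}\operatorname{vec}^\top H_{\rm AMISE}\otimes W^2)\}.$$
Their theorem asserts that $\mathrm{MSE}(G)=\mathrm{AMSE}(G;I_{d^2})\{1+o(1)\}$.

The two terms of $\omega_4$ have orders $a=n^{-1}|G|^{-1/2}\|G^{-1}\|^2$ and $\|G\|$. By (G), $h^2\|G^{-1}\|\to0$, and so $a\le(h^2\|G^{-1}\|)^{(d+4)/2}\to0$. To describe the remainder, let
$$e(s)=\chi_{\bar L}(s)-1+\tfrac12m_2(\bar L)\|s\|^2=\int\{\cos(s^\top y)-1+\tfrac12(s^\top y)^2\}\bar L(y)\,dy,$$
$$\varepsilon=\int\|t\|^4e(G^{1/2}t)\,d\nu,\qquad \rho=h^2(1+a\|G^{-1}\|)+\varepsilon .$$
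We have $0\le e(s)\le\frac12m_2(\bar L)\|s\|^2$, and $e(s)=o(\|s\|^2)$ at the origin. Dominated convergence gives $\varepsilon=o(\|G\|)$, and hence
$$\rho=o(a+\|G\|).\tag{1}$$
If $L$ has finite fourth moments, then $e(s)=O(\|s\|^4)$ and $\varepsilon=O(\|G\|^2)$.

The first theorem concerns the gradient, which is the object computed in the original proof. We write $\mathsf D_H$ for the gradient in $H$, and $\operatorname{rms}(Y)=(\mathbb E\|Y\|^2)^{1/2}$.

**Theorem 1.** *Assume (D), (K), (L) and (G). For any non-random $H=h^2\{C+O(h^2)\}$ in $\mathcal F$,*
$$\operatorname{rms}\{W\,\mathsf D_H(\mathrm{SCV}-\mathrm{MISE})(H)\}=\mathrm{AMSE}(G;W)^{1/2}\{1+o(1)\}+O(h^2\rho).$$
*The same holds with MISE2 in place of MISE.*

The second is the corrected expansion for the selector. It covers every pilot sequence allowed by (G), however ill-conditioned.

**Theorem 2.** *Assume (D), (K), (L) and (G), and define $\hat H_{\rm SCV}$ as above. Then*
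$$\mathrm{MSE}(G)^{1/2}=\mathrm{AMSE}(G;A^{-1})^{1/2}\{1+o(1)\}+O(h^2\rho).$$

By (1), the remainder can matter only if the bias terms cancel.

**Corollary 1.** *Assume the conditions of Theorem 2, and either*

*(i) $\liminf\|(\operatorname{vec}^\top C\otimes I_{d^2})\omega_4\|/(a+\|G\|)>0$, which is automatic if $a/\|G\|$ tends to $0$ or $\infty$; or*

*(ii) $d=1$ and $L$ has a finite fourth moment.*

*Then the term $O(h^2\rho)$ can be dropped from both theorems. In particular,*
$$\mathrm{MSE}(G)=\mathrm{AMSE}(G;A^{-1})\{1+o(1)\}.$$

The rate in Theorem 3 of Chacón & Duong (2011) follows whether or not there is cancellation.

**Corollary 2.** *Under the conditions of Theorem 2, if all eigenvalues of $G$ have exact order $n^{-2/(d+6)}$, then $\mathrm{MSE}(G)^{1/2}=O(n^{-2/(d+6)}\|H_{\rm MISE}\|)$.*

## 4. Examples

### 4.1. The need for the Hessian factor

Take normal kernels, and replace $X_i$ by $cX_i$ and $G$ by $c^2G$, where $c>1$. All conditions are preserved. The matrices $\hat H_{\rm SCV}$, $H_{\rm MISE}$ and $H_{\rm AMISE}$ are multiplied by $c^2$, while $\Omega_4+\omega_4\omega_4^\top$ is multiplied by $c^{-2d-8}$. Therefore $\mathrm{MSE}(G)/\mathrm{AMSE}(G;I_{d^2})$ is multiplied by $c^{2d+8}$, and it cannot tend to one in both problems.

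### 4.2. The need for the remainder

Let $d=1$ and let $L$ be Student's density with $9/4$ degrees of freedom, which satisfies (L). Since $\bar L^{(4)}(0)>0>\psi_6$, we can choose $G\asymp n^{-2/7}$ with $\omega_4=0$. Then (G) holds, and $\mathrm{AMSE}(G;W)^{1/2}\asymp h^2n^{-5/14}$.

For $|s|\le1$ we have $e(s)\ge\int_{|sy|\ge3}\bar L(y)\,dy\ge c|s|^{9/4}$ with $c>0$. Hence $\varepsilon$ is at least of order $G^{9/8}\asymp n^{-9/28}$. By Lemma 2(a) and (4) below, the mean of the gradient at $H_{\rm MISE}$ is a positive constant times $h^2\{\varepsilon+O(n^{-2/5})\}$. By (5), $\mathrm{MSE}(G)^{1/2}$ is then at least of order $h^2n^{-9/28}$. Thus $\mathrm{MSE}(G)/\mathrm{AMSE}(G;W)\to\infty$ for every fixed $W$.

### 4.3. Normal kernels

Let $K=L=\phi$, the standard normal density. For every sample,
$$\int\chi_K(H^{1/2}t)\,d\tilde\nu=n^{-2}\sum_{i,j}\phi_{H+2G}(X_i-X_j)$$
lies between $n^{-1}\phi_{H+2G}(0)$ and $\phi_{H+2G}(0)$. Since $-2\chi_K\le q^2-1\le-\chi_K$, there is $c>0$ with
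$$
\begin{aligned}
\mathrm{SCV}(3G)-R(\tilde f)&\le n^{-1}\{\phi_{6G}(0)-\phi_{5G}(0)\}=-cn^{-1}|G|^{-1/2},\\
\mathrm{SCV}(H)-R(\tilde f)&\ge-2\phi_{H+2G}(0).
\end{aligned}
$$
So $\mathrm{SCV}(H)\le\mathrm{SCV}(3G)$ forces $|G^{-1/2}HG^{-1/2}+2I_d|=O(n^2)$, and hence $\|H\|=O(n^2\|G\|)=o(n^2)$, uniformly over samples. The first term of SCV keeps $|H|$ away from zero on this sublevel set, which is therefore compact. For large $n$, a global minimizer thus always exists, and every minimizer has norm at most $n^2$.

## Appendix: Proofs

All implied constants are non-random. Put $q_0(s)=\frac12m\|s\|^2$ and
$$w_h(B,t)=h^{-4}q(hB^{1/2}t)^2,\qquad w_0(B,t)=h^{-4}q_0(hB^{1/2}t)^2=\tfrac14m^2(t^\top Bt)^2,$$
$$V(B)=R(K)|B|^{-1/2},\qquad U(B)=h^d\int\{1-\chi_K(hB^{1/2}t)^2\}\,d\nu\ge0 .$$
Rescale the criteria as $S(B)=h^{-4}\mathrm{SCV}(h^2B)$ and $M(B)=h^{-4}\{\mathrm{MISE}(h^2B)+n^{-1}R(f)\}$. Then
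$$S=V+\int w_h\,d\tilde\nu,\qquad M=V+\int w_h\,d\nu+U,\qquad Q=V+\int w_0\,d\nu.\tag{2}$$
Derivatives in $B$ are denoted by $\nabla$. The first lemma is the only Taylor estimate involving $K$.

**Lemma 1.** *Uniformly for $B$ in a compact subset of $\mathcal F$, $t\in\mathbb R^d$ and $j=0,1,2$,*
$$\nabla^jw_h=O(\|t\|^4),\qquad \nabla^j(w_h-w_0)=O(h^2\|t\|^6),\qquad \nabla^jU=O(h^2).$$

*Proof.* Say that $g$ has order $r$ if $\mathsf D^{\otimes j}g(s)=O(\|s\|^{r-j})$ on all of $\mathbb R^d$ for $j=0,1,2$. By Leibniz's rule, orders add under multiplication.

By (K), the derivatives of $\chi_K$ up to the fourth are bounded. Taylor's theorem then shows that $q$, $q_0$ and $1-\chi_K^2$ have order 2, and that $q-q_0$ has order 4. Hence $q^2$ has order 4, and
$$q^2-q_0^2=(q-q_0)(q+q_0)$$
has order 6. Finally, $B\mapsto B^{1/2}$ is smooth, so the chain rule gives $\nabla^j\{g(hB^{1/2}t)\}=O(h^r\|t\|^r)$ whenever $g$ has order $r$. □

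Lemma 1 leaves only two moments of $\tilde\nu$ to be studied. With $k=\mathsf D^{\otimes4}\bar L_G$, they are
$$\tilde\psi_4=\int t^{\otimes4}d\tilde\nu=n^{-2}\sum_{i,j}k(X_i-X_j),\qquad \theta=\int\|t\|^6d\tilde\nu=\|\mathsf D^{\otimes3}\tilde f\|_2^2 .$$
Put $b=|G|^{-1/2}\|G^{-1}\|^4$ and $J=\frac12m^2(\operatorname{vec}^\top C\otimes W)$, so that
$$\mathrm{AMSE}(G;W)=h^4\{\|J\omega_4\|^2+\operatorname{tr}(J\Omega_4J^\top)\}.\tag{3}$$
Note that the first term of $\omega_4$ is $n^{-1}k(0)$, and the second term of $\Omega_4$ is $2n^{-2}R(f)\mathbf R(k)$.

**Lemma 2.** *Under the conditions of Theorem 1:*

*(a) $\mathbb E\tilde\psi_4-\psi_4=\omega_4+\int t^{\otimes4}e(G^{1/2}t)\,d\nu+O(n^{-1})$.*

*(b) $\operatorname{tr}\operatorname{var}(J\tilde\psi_4)=\operatorname{tr}(J\Omega_4J^\top)\{1+o(1)\}+o(n^{-1})$. Also $\|Jk\|_2^2\asymp b$ and $\mathbb E\|k(X_1-X_2)\|^2=O(b)$.*

*(c) $\operatorname{rms}(\theta)=O(1+a\|G^{-1}\|)$.*

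*Proof.* (a) Since $\mathbb E|\chi_{\tilde f}(t)|^2=\chi_{\bar L}(G^{1/2}t)\{n^{-1}+(1-n^{-1})|\chi_f(t)|^2\}$,
$$\mathbb E\tilde\psi_4=n^{-1}k(0)+\int t^{\otimes4}\chi_{\bar L}(G^{1/2}t)\,d\nu+O(n^{-1}).$$
Substitute $\chi_{\bar L}(G^{1/2}t)=1-\frac12m_2(\bar L)t^\top Gt+e(G^{1/2}t)$ and use $\psi_6=-\int t^{\otimes6}d\nu$.

(b) The function $k$ is even. Counting pairs with one or two common indices gives the formula of Hoeffding (1948),
$$\operatorname{var}\tilde\psi_4=n^{-3}(n-1)\big[4(n-2)\operatorname{var}\{(k*f)(X_1)\}+2\operatorname{var}\{k(X_1-X_2)\}\big].$$
By (D), $k*f=\bar L_G*\mathsf D^{\otimes4}f$ converges pointwise and boundedly to $\mathsf D^{\otimes4}f$. This gives the first term of $\Omega_4$, with error $o(n^{-1})$.

The density $p$ of $X_1-X_2$ is bounded and continuous, with $p(0)=R(f)$. A change of variables and dominated convergence give
$$\int\|k\|^2|p-p(0)|=O(b)\int\|\mathsf D^{\otimes4}\bar L(z)\|^2\,|p(G^{1/2}z)-p(0)|\,dz=o(b).$$
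Since $\|Jt^{\otimes4}\|=\frac12m^2(t^\top Ct)\|Wt^{\otimes2}\|\asymp\|t\|^4$, Plancherel's theorem gives
$$\|Jk\|_2^2\asymp\|k\|_2^2\asymp|G|^{-1/2}\int\|G^{-1/2}s\|^8\chi_L(s)^4ds\asymp b.$$
The last step holds because the eighth root of the integral is a norm of the matrix $G^{-1/2}$. Thus $\mathbb E\|k(X_1-X_2)\|^2=O(b)$ and
$$\mathbb E\|Jk(X_1-X_2)\|^2=R(f)\|Jk\|_2^2\{1+o(1)\}.$$
As $\mathbb Ek(X_1-X_2)=O(1)$, this gives the second term.

(c) Write $\mathsf D^{\otimes3}\tilde f=L_G*\mathsf D^{\otimes3}f+\sum_iY_i$. The first term is bounded in $L^2$. The $Y_i$ are independent and centred, with
$$\|Y_i\|_2^2\le\beta:=4n^{-2}\|\mathsf D^{\otimes3}L_G\|_2^2=O(n^{-1}a\|G^{-1}\|).$$
In the expansion of $\mathbb E\|\sum_iY_i\|_2^4$, only terms with paired indices survive. There are at most $3n^2$ of them, each at most $\beta^2$. Hence $\mathbb E\theta^2=O(1+n^2\beta^2)$. □

*Proof of Theorem 1.* Let $B=h^{-2}H=C+O(h^2)$. Since $\nabla w_0=\frac12m^2(t^\top Bt)t^{\otimes2}$, Lemma 1 gives
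$$W\nabla w_h=Jt^{\otimes4}+O\{h^2(\|t\|^4+\|t\|^6)\}.$$
Integrate against $\tilde\nu-\nu$. The density of $\tilde\nu$ is at most one, so $\int\|t\|^4d\tilde\nu=O(1+\theta)$. By (2),
$$W\,\mathsf D_H(\mathrm{SCV}-\mathrm{MISE})(H)=h^2W\nabla(S-M)(B)=h^2\big[J(\tilde\psi_4-\psi_4)+O\{h^2(1+\theta)\}\big].\tag{4}$$
By Lemma 2(c), the remainder inside the brackets has rms $O(\rho)$. By Lemma 2(a), Lemma 2(b) and (3),
$$\operatorname{rms}\{J(\tilde\psi_4-\psi_4)\}=h^{-2}\mathrm{AMSE}(G;W)^{1/2}\{1+o(1)\}+O(\varepsilon+n^{-1/2}).$$
Since $n^{-1/2}\le h^2$, the triangle inequality completes the proof. For MISE2, omit $U$. □

This completes the counterpart of the calculation in Chacón & Duong (2011). The next two lemmas supply the passage to the minimizer. Both involve
$$\delta=\int\|t\|^4\,d|\tilde\nu-\nu|.$$

**Lemma 3.** *For large $n$, MISE has a unique minimizer, and $H_{\rm MISE}=h^2\{C+O(h^2)\}$. Put $Z=\mathsf D_H\mathrm{SCV}(H_{\rm MISE})$ and fix $\eta>0$. If $h$ and $\delta$ are small enough, then SCV has a unique minimizer $\hat H$ on $\mathcal F$, with $\hat H=O(h^2)$ and*
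$$\|\operatorname{vec}(\hat H-H_{\rm MISE})+A^{-1}Z\|\le\eta\|A^{-1}Z\|.$$

*Proof.* Limits are taken as $h+\delta\to0$; the statements about $M$ need only $h\to0$. By (2) and Lemma 1, $M-Q=O(h^2)$ and $S-Q=O(h^2+\delta)$ on compact sets, together with their first two derivatives.

We first confine the minimizers to a compact set. The function $q$ is continuous, positive away from the origin, equivalent to $q_0$ at the origin, and tends to one at infinity. Hence $q(s)^2\ge c\min(\|s\|^4,1)$ for some $c>0$. If $B$ has a unit eigenvector $v$ with eigenvalue at least $\lambda$, and $h^{-2}\ge\lambda$, it follows that
$$w_h(B,t)\ge c\lambda^2\min\{(v^\top t)^4,1\}.$$
The $\nu$-integral of this minimum is continuous and positive in $v$, so it is at least some $\kappa>0$ on the unit sphere. Its $\tilde\nu$-integral is at least $\kappa-\delta$. Also $V(B)\ge R(K)\lambda^{1/2}$ when $|B|\le1/\lambda$. For a large fixed $\lambda$, both $S$ and $M$ therefore exceed $Q(C)+1$ outside the compact set where $|B|\ge1/\lambda$ and all eigenvalues are at most $\lambda$.

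By uniform convergence on that set, $S$ and $M$ have minimizers $B_S$ and $B_M$, which tend to $C$. They are unique because both Hessians are positive definite on a fixed ball about $C$. Integrating the Hessians along segments gives
$$
\begin{aligned}
0&=\nabla M(C)+\{A+o(1)\}\operatorname{vec}(B_M-C),\\
0&=\nabla S(B_M)+\{A+o(1)\}\operatorname{vec}(B_S-B_M).
\end{aligned}
$$
Both claims follow, since $\nabla M(C)=O(h^2)$ and $Z=h^2\nabla S(B_M)$. □

The last lemma uses a standard stopping argument and the following inequality of Freedman (1975). Suppose that a real martingale starts at zero, has increments bounded by $\beta$ in absolute value, and has conditional variances summing to at most $\sigma^2$. Then it reaches a level $x>0$ with probability at most $\exp\{-x^2/(2\sigma^2+2\beta x)\}$.

**Lemma 4.** *Under the conditions of Theorem 2, for each $\delta_0>0$ there is $c>0$ such that $\Pr(\delta>\delta_0)\le\exp(-ch^{-d/2})$ for large $n$.*

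*Proof.* Let
$$\xi_i=\mathsf D^{\otimes2}L_G(\cdot-X_i),\qquad Y_i=n^{-1}(\xi_i-\mathbb E\xi_i),\qquad T_j=\sum_{i\le j}Y_i,$$
so that $\|Y_i\|_2^2=O(a/n)$. By the Cauchy–Schwarz inequality, $\delta\le N(N+2\|\mathsf D^{\otimes2}f\|_2)$, where $N=\|\mathsf D^{\otimes2}(\tilde f-f)\|_2$. Since $L_G*\mathsf D^{\otimes2}f\to\mathsf D^{\otimes2}f$ in $L^2$, we have $N\le\|T_n\|_2+o(1)$. It therefore suffices to bound $\Pr(\|T_n\|_2>x)$ for fixed $x>0$.

Consider the martingale with increments $\langle T_{i-1},Y_i\rangle\,1\{\|T_{i-1}\|_2\le x\}$. At the first $j$ with $\|T_j\|_2>x$, the identity
$$\|T_j\|_2^2=\sum_{i\le j}\|Y_i\|_2^2+2\sum_{i\le j}\langle T_{i-1},Y_i\rangle$$
shows that the martingale exceeds $x^2/4$ for large $n$, because $a\to0$. Its increments are $O(n^{-1/2})=O(h^{d/2})$.

For the variances, take $\|y\|_2\le x$. The Cauchy–Schwarz inequality in $L^2(\mathbb R^d\times\mathbb R^d)$ gives
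$$\mathbb E\langle y,\xi_1\rangle^2=\langle y\otimes y,\mathbb E(\xi_1\otimes\xi_1)\rangle\le x^2\big(\mathbb E\langle\xi_1,\xi_2\rangle^2\big)^{1/2}=O(b^{1/2}).$$
The last step uses Lemma 2(b), since $\langle\xi_1,\xi_2\rangle$ is a sum of $d^2$ coordinates of $k(X_1-X_2)$. By (G), $b=O(h^{-d-8})$. The conditional variances thus sum to $O(n^{-1}b^{1/2})=O(h^{d/2})$, and Freedman's inequality gives the bound. □

*Proof of Theorem 2.* Fix $\eta>0$, and choose $\delta_0$ so that Lemma 3 applies when $\delta\le\delta_0$ and $n$ is large. On this event $\hat H_{\rm SCV}=\hat H$.

On every sample $\tilde\nu\le\nu_{L_G}$, so $\delta=O(1+na)=O(n)$, and Lemma 1 gives $Z=O(n)$. Also $\hat H_{\rm SCV}=O(n^\gamma)$. By Lemma 4, the contribution of the event $\delta>\delta_0$ to the second moments is smaller than any power of $h$. Hence, for large $n$,
$$\big|\mathrm{MSE}(G)^{1/2}-\operatorname{rms}(A^{-1}Z)\big|\le\eta\operatorname{rms}(A^{-1}Z)+h^4.\tag{5}$$
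Here $\eta$ is arbitrary and $h^4\le h^2\rho$. Since $Z=\mathsf D_H(\mathrm{SCV}-\mathrm{MISE})(H_{\rm MISE})$, the result follows from Theorem 1 with $W=A^{-1}$. □

*Proof of Corollary 1.* We must show that $h^2\rho=o\{\mathrm{AMSE}(G;W)^{1/2}\}$. Under (i) this follows from (1) and (3). To verify the sufficient condition stated in (i), note that
$$(\operatorname{vec}^\top C\otimes\operatorname{vec}^\top I_d)\omega_4=n^{-1}\int(t^\top Ct)\|t\|^2d\nu_{L_G}-\tfrac12m_2(\bar L)\int(t^\top Ct)\|t\|^2(t^\top Gt)\,d\nu$$
is a difference of terms of exact orders $a$ and $\|G\|$.

Under (ii), it remains to consider subsequences on which $\omega_4=o(a+G)$. There $a\asymp G$, so $G\asymp n^{-2/7}$. Since $\varepsilon=O(G^2)$, we obtain $\rho=O(n^{-2/5})$. This is negligible beside $\Omega_4^{1/2}\asymp n^{-5/14}$. □

*Proof of Corollary 2.* Both $a$ and $\|G\|$ have order $n^{-2/(d+6)}$. Thus $\omega_4$ and $\rho$ are $O(a)$, and $\Omega_4=O(n^{-1}+a^2|G|^{1/2})=O(a^2)$. Apply Theorem 2 and (3), with $\|H_{\rm MISE}\|\asymp h^2$. □

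## References

CAO, R. (1993). Bootstrapping the mean integrated squared error. *J. Multivariate Anal.* **45**, 137–160.

CHACÓN, J.E. & DUONG, T. (2010). Multivariate plug-in bandwidth selection with unconstrained pilot bandwidth matrices. *Test* **19**, 375–398.

CHACÓN, J.E. & DUONG, T. (2011). Unconstrained pilot selectors for smoothed cross-validation. *Aust. N. Z. J. Stat.* **53**, 331–351. doi: 10.1111/j.1467-842X.2011.00639.x.

CHACÓN, J.E. & DUONG, T. (2013). Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. arXiv:1204.6160.

CHIU, S.-T. (1996). A comparative review of bandwidth selection for kernel density estimation. *Statist. Sinica* **6**, 129–145.

DUONG, T. & HAZELTON, M.L. (2005a). Convergence rates for unconstrained bandwidth matrix selectors in multivariate kernel density estimation. *J. Multivariate Anal.* **93**, 417–433.

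DUONG, T. & HAZELTON, M.L. (2005b). Cross-validation bandwidth matrices for multivariate kernel density estimation. *Scand. J. Statist.* **32**, 485–506.

FREEDMAN, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

HALL, P., MARRON, J.S. & PARK, B.U. (1992). Smoothed cross-validation. *Probab. Theory Related Fields* **92**, 1–20.

HJORT, N.L. & USHAKOV, N.G. (1999). Upper bounds for the I-MSE and max-MSE of kernel density estimators. Posted in 2026 as arXiv:2602.20815.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

WATSON, G.S. & LEADBETTER, M.R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34**, 480–491.

WU, T.-J. & TSAI, M.-H. (2004). Root $n$ bandwidths selectors in multivariate kernel density estimation. *Probab. Theory Related Fields* **129**, 537–558.
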